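# Optimal Railcar Shunting in Near-Linear Time for Every Fixed Flat Yard with Symmetric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a flat yard, a locomotive builds outbound trains by carrying strings of cars between one-sided tracks. Zhao, Geunes, and Nie formulated this task as the railcar shunting problem (RSP). Their exact dynamic program has factorially many states, and subsequent work has turned to heuristics. We show that this growth can be avoided. For every fixed yard with positive symmetric move costs and nonbinding track lengths, the optimal cost for $N$ cars can be computed in $O(N)$ time, and an optimal plan in $O(N\log N)$ time. The optimal cost equals one cheapest move per car group plus a bounded correction, which is computed by a finite automaton that can be constructed from the yard. The result extends to prescribed block orders, free choice of departure tracks, and two-sided tracks.

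We have no useful bound on the size of the automaton, so we also give algorithms with explicit guarantees. On a ladder of $m$ equally spaced tracks with $k$ departure tracks, a simple rule exceeds the optimum by at most $m+3k(k+1)$, whatever the number of cars. When the yard is part of the input, the symmetric RSP has a 16-approximation, and no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$.

## 1 Introduction

Freight cars reach a yard in an order that has little to do with the trains on which they must leave. In a flat yard, all the sorting is done by a locomotive. It pulls a string of cars from the open end of one track and pushes the string onto another. The cost of such a move depends on the two tracks and not on the number of cars carried.

Zhao, Geunes, and Nie (2025) introduced the RSP, which asks for a cheapest sequence of these moves that delivers every outbound car to its departure track. They gave a mixed-integer program, a dynamic program (DP), an $\mathcal{NP}$-hardness theorem, and a heuristic. Their hardness construction uses asymmetric costs and a separate departure track for every car group. A planner, however, works in one given yard, and its costs reflect distances. This leaves open whether the problem that the planner faces becomes intractable as the number of cars grows. We show that it does not, provided that track lengths do not bind.

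The paper makes the following contributions.

- **Exact Solution for Every Fixed Yard.** Our main result, Theorem 1, expresses the optimal cost as a linear function of the number of groups plus a finite-state correction. It gives the optimal cost in linear time and an optimal plan in near-linear time.
- **Extensions.** The theorem covers trains with prescribed block orders and departure tracks that are not assigned in advance. The second variant was proposed for future research by Zhao et al. (2025). Corollary 2 covers two-sided tracks.
- **An Explicit Algorithm for Ladder Yards.** For the costs $c_{ij}=|i-j|$ used in their experiments, Theorem 2 gives an additive error independent of the number of cars. For their model of the Gaia yard, the error is at most 74.
- **Approximability with Arbitrarily Many Tracks.** Theorem 3 gives a constant-factor approximation for all symmetric costs and rules out an approximation scheme.

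Theorem 1 is a complexity result. Its constants are computable from the yard, but we do not claim that they are practical, and we report no experiments.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 develops operations on two tracks. Section 5 presents the exact solution, and Section 6 the approximation results. Section 7 concludes. The longer proofs appear in the appendices.

## 2 Literature Review

Boysen et al. (2012) survey optimization in shunting yards. We discuss three lines of work: flat-yard shunting with batch moves, other track and stack models, and string rearrangement.

The closest work is Zhao et al. (2025). Their DP has roughly $g!\binom{g+m-1}{m-1}$ states for $g$ groups on $m$ tracks, and their experiments involve at most nine groups. Zhao and Geunes (2026a) apply reinforcement learning to the RSP and to a two-sided version. Zhao and Geunes (2026b) study a capacitated version with free choice of departure tracks, for which they give a hardness result and a learning heuristic. To our knowledge, neither a polynomial-time exact algorithm for fixed yards nor a worst-case approximation guarantee was known for the RSP.

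The train marshalling problem of Dahlhaus et al. (2000) minimizes the number of tracks used in a single sorting pass. It is fixed-parameter tractable (Brueggeman et al., 2012), but it does not allow repeated moves between tracks. König and Lübbecke (2008) and Geft (2026) prove hardness results for stacks whose items move one at a time. Our algorithms depend on moving many cars at once.

Hurkens et al. (2007) study the grouping of equal letters in a string by prefix reversals. They solve the binary and ternary cases by classifying the exceptional strings. We follow them in collapsing runs of equal letters and counting the moves that join two runs.

Instead of classifying exceptional instances, we use the theorems of Higman (1952) and Ehrenfeucht, Haussler, and Rozenberg (1983) on well-quasi-orders. We make the resulting algorithm constructive by enumeration and verification, in the spirit of Fellows and Langston (1994). The new ingredients are an operation that removes surplus groups from the interior of a track without waste (Lemma 3) and the comparison argument built on it (Proposition 1).

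## 3 Problem Definition

Let $K$ be a set of $m\ge2$ one-sided tracks. Each car has a *type* from a finite set $\Sigma$, and $\sigma=|\Sigma|$. A *state* $s=(w_i)_{i\in K}$ records the types on each track as a word, read from the switch end to the dead end.

A *move* from $i$ to $j\ne i$ chooses a factorization $w_i=PQ$ with $P$ nonempty. It replaces $w_i$ by $Q$ and $w_j$ by $Pw_j$, at cost $c_{ij}$. We make two assumptions throughout. Both hold in all the experiments of Zhao et al. (2025).

1. The costs are positive integers, and $c_{ij}=c_{ji}$.
2. Every track is long enough to hold all the cars.

Rational costs can be scaled to integers, and no triangle inequality is needed. Write $\gamma=\min_{i\ne j}c_{ij}$ and $c_{\max}=\max_{i\ne j}c_{ij}$.

A *group* is a maximal run of cars of one type, and $g(s)$ is the number of groups in $s$. The word $\operatorname{red}(w)$ is obtained from $w$ by replacing each group with a single letter. A word or state is *reduced* if this operation leaves it unchanged.

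**Definition 1 (Yard).** A *layout* is a tuple of words $(\lambda_i)_{i\in K}$ in which every type occurs at least once. A *yard* consists of $K$, $c$, $\Sigma$, and a finite nonempty set $\Lambda$ of layouts. A state is *final* if, for some $\lambda\in\Lambda$, each $\operatorname{red}(w_i)$ is a subsequence of $\lambda_i$. A *plan* for $s$ is a sequence of moves from $s$ to a final state, and $V(s)$ is the minimum cost of a plan.

Let $M$ be the largest total length of a layout in $\Lambda$. A final state has at most $M$ groups.

**Definition 2 (RSP).** The tracks are divided into classification tracks $K_C$ and departure tracks $K_D$. The types are $\Sigma=K_D\cup\{*\}$, where $*$ marks a car without an outbound destination. There is one layout, with $\lambda_d=d$ for $d\in K_D$ and $\lambda_i=*$ for $i\in K_C$. Given a state $s$ with empty departure tracks, the RSP asks for a plan of cost $V(s)$.

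Definition 1 is more general. Longer words $\lambda_i$ prescribe the order of blocks within a train. Taking one layout for each assignment of destinations to tracks leaves the departure tracks to the planner's choice.

**Lemma 1.** *Deleting cars never increases $V$. Moreover, $V(s)=V(\operatorname{red}(s))$.*

*Proof.* See Appendix A. ∎

We may therefore work with reduced states and reduce again after each move. A move is *merging* if the last letter of $P$ equals the first letter of $w_j$. A merging move lowers $g$ by one, and any other move leaves $g$ unchanged. Writing $a(s)$ for the reduced state after move $a$, the DP recursion is

$$
V(s)=0\ \text{ if $s$ is final},\qquad V(s)=\min_a\{c(a)+V(a(s))\}\ \text{ otherwise}. \tag{1}
$$

## 4 Shunting Operations on Two Tracks

A *link* of a reduced word is a factor $xy$ of length two. In this section we display the contents of two tracks as a pair $(w_i,w_j)$.

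### 4.1 Removing groups by merging moves

**Lemma 2 (Pair insertion).** *Suppose that $w_j=pqR$ and that the link $pq$ occurs in $w_i$. Then two merging moves between $i$ and $j$ replace $w_j$ by $R$ and leave every other reduced word unchanged.*

*Proof.* Write $w_i=ApqB$. The moves are
$$(ApqB,\ pqR)\to(qB,\ ApqR)\to(ApqB,\ R).\qquad ∎$$

The next lemma removes a factor from the interior of a track and restores everything around it.

**Lemma 3 (Absorption).** *Suppose that $w_j=xR$ and $w_i=AxZyB$, where $x\ne y$. Suppose also that $Z$ has even length, begins with $y$, and ends with $x$, and that every link of $Z$ occurs in $AxyB$. Then $|Z|$ merging moves between $i$ and $j$ replace $w_i$ by $AxyB$ and leave every other reduced word unchanged.*

*Proof.* Write $Z=yZ'x$. Two merging moves give
$$(AxyZ'xyB,\ xR)\to(yB,\ AxyZ'xR)\to(AxyB,\ Z'xR).$$
The word $Z'$ has even length, and all its links occur on track $i$. Applying Lemma 2 a total of $|Z'|/2$ times removes it. ∎

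For example, with $x=a$, $y=b$, and $Z=bcda$, the four moves are
$$(cdabcdabc,\ a)\to(bc,\ cdabcda)\to(cdabc,\ cda)\to(dabc,\ cda)\to(cdabc,\ a).$$

### 4.2 The pair-insertion algorithm

**Lemma 4 (Insertion sort).** *Fix a linear order on the types. The first $t\ge1$ groups on track $i$ can be placed on track $j$, in that order, using at most $2t-1$ moves between $i$ and $j$. No other car is moved.*

*Proof.* See Appendix A. ∎

**Algorithm 1 (Pair insertion).** Choose tracks $i,j$ with $c_{ij}=\gamma$.

1. Gather all cars on track $j$.
2. While track $j$ has at least two groups, let $pq$ be its first two. If the link $pq$ occurs on track $i$, apply Lemma 2. Otherwise, move these two groups together to track $i$. If one group remains at the end, move it to track $i$.
3. Sort the cars from track $i$ onto track $j$ by Lemma 4.
4. Deliver the sorted blocks to their tracks.

Define the *excess* of a state by
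$$X(s)=V(s)-\gamma\,(g(s)-M).$$

**Lemma 5.** *Steps 2 and 3 use at most $g(s)+3\sigma(\sigma-1)+1$ moves. Every state has a plan, and*
$$0\le X(s)\le\beta:=\gamma(M+3\sigma^2+1)+2mc_{\max}.$$

*Proof.* See Appendix A. ∎

## 5 Exact Solution for a Fixed Yard

Lemma 5 leaves finitely many possible values for the excess. The difficulty is to decide which one occurs, since this depends on the order of the cars and on arbitrarily long sequences of merging moves.

### 5.1 Comparing strings of cars

The *loss* of a move $a$ is $\ell(a)=c(a)-\gamma$ if $a$ is merging, and $\ell(a)=c(a)$ otherwise. It is a nonnegative integer, and it is zero exactly for merging moves of cost $\gamma$. Every move satisfies

$$X(s)\le \ell(a)+X(a(s)), \tag{2}$$

with equality along an optimal plan.

A *context* $C$ is a state with one marked place on one track. We write $C[u]$ for the state obtained by inserting the word $u$ there.

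**Definition 3.** Let $r\ge-1$ be an integer, and let $u,v$ be nonempty reduced words. Write $u\sqsubseteq_r v$ if they have the same first letter and the same last letter, and
$$X(C[u])\le r\quad\Longrightarrow\quad X(C[v])\le X(C[u])$$
for every context $C$ such that $C[u]$ is reduced.

This relation is reflexive and transitive. If $u\sqsubseteq_r v$ and $PuQ$ is reduced, then $PuQ\sqsubseteq_r PvQ$, because $P$ and $Q$ can be included in the context.

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence contains a term that is below or equivalent to a later term.

**Proposition 1.** *For every $r\ge-1$, the relation $\sqsubseteq_r$ is a wqo on the nonempty reduced words.*

*Proof.* See Appendix B.1. ∎

The proof follows an optimal plan for $C[u]$ until it first uncouples two letters of $u$. If that move has positive loss, we use induction on $r$. If it has zero loss, the receiving track has exactly the leading type that Lemma 3 requires. We then remove the surplus parts of $v$ without loss.

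### 5.2 A finite representation of the DP

A *monoid* is a set with an associative product and an identity. A *morphism* $h$ from words to a monoid sends the empty word to the identity and satisfies $h(uv)=h(u)h(v)$. When the monoid is finite, a finite automaton computes $h(w)$ in one pass over $w$.

**Theorem 1.** *For every yard there are a finite monoid $H$, a morphism $h:\Sigma^*\to H$, and a table $\varphi:H^m\to\{0,\dots,\beta\}$ such that every reduced state $s=(w_1,\dots,w_m)$ satisfies*

$$V(s)=\gamma\,(g(s)-M)+\varphi\big(h(w_1),\dots,h(w_m)\big). \tag{3}$$

*A single algorithm computes $H$, $h$, and $\varphi$ from the yard. For any state with $N$ cars, the optimal cost can then be found in $O(N)$ time, and an optimal plan in $O(N\log N)$ time. The implied constants depend only on the yard.*

*Proof.* See Appendix B.2. ∎

There are finitely many RSP yards for given $m$ and $c_{\max}$, so the following is immediate.

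**Corollary 1.** *The symmetric RSP is fixed-parameter tractable in $m+c_{\max}$. With costs $c_{ij}=|i-j|$, it is solvable in time $f(m)\,N\log N$ for a computable function $f$.*

In a two-sided yard, a move may also append a nonempty suffix of $w_i$ to $w_j$. The objective remains total cost.

**Corollary 2.** *Theorem 1 holds for two-sided yards in which each end has its own symmetric positive integer costs, with $\gamma$ and $c_{\max}$ taken over both ends.*

*Proof.* See Appendix B.3. ∎

## 6 Approximation Algorithms and Complexity

We now return to the RSP and let the yard be part of the input. A $*$-group at the dead end of a classification track can be left in place throughout any plan for the remaining cars. By Lemma 1, deleting such groups does not change $V$. We assume in this section that they have been deleted.

**Lemma 6.** *Suppose that a plan makes no move between a set $S$ of tracks and its complement. Then the number of its moves within $S$ is at least the number of groups initially on $S$. In particular, $V(s)\ge\gamma\, g(s)$.*

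*Proof.* See Appendix A. ∎

### 6.1 Ladder yards

A *ladder yard* has tracks $0,\dots,m-1$ and costs $c_{ij}=|i-j|$. Its departure tracks are $0,\dots,k-1$, where $1\le k<m$. All the test instances of Zhao et al. (2025) have this form.

**Theorem 2.** *In a ladder yard, Algorithm 1 runs in polynomial time and returns a plan of cost at most*
$$g(s)+m+3k(k+1)\ \le\ V(s)+m+3k(k+1).$$
*If Step 2 is replaced by one move of all the cars to track $i$, the resulting plan costs at most $3V(s)$.*

*Proof.* See Appendix C.1. ∎

The relative error of Algorithm 1 in a given ladder yard thus tends to zero as the number of groups grows. The Gaia model has $m=14$ and $k=4$, which gives the additive bound 74.

### 6.2 Arbitrary symmetric costs

With general costs, it may pay to carry cars a long way in order to sort them on a cheap pair of tracks. Up to a constant factor, this tradeoff is a network design problem.

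Let $n_i$ be the initial number of groups on track $i$, and let $\gamma_i=\min_{j\ne i}c_{ij}$. For a set $F$ of edges on $K$, let $c(F)$ be its total cost, and let $\gamma_i(F)$ be the minimum of $\gamma_u$ over the component of $i$. Put
$$\Phi(F)=\sum_{i\in K}n_i\,\gamma_i(F).$$
Call $F$ *connecting* if it connects the initial track of every outbound car to that car's destination.

**Lemma 7.** *Some connecting set $F^*$ satisfies $c(F^*)\le V(s)$ and $\Phi(F^*)\le V(s)$. Conversely, any connecting set $F$ yields, in polynomial time, a plan of cost at most $2c(F)+2\Phi(F)$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *The symmetric RSP has a polynomial-time 16-approximation. Unless $\mathcal P=\mathcal{NP}$, it has no polynomial-time approximation scheme, even with one departure track and costs in $\{1,2\}$.*

*Proof.* See Appendix C.2. ∎

In particular, the total running time in Theorem 1 cannot be made polynomial in the size of the yard unless $\mathcal P=\mathcal{NP}$.

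## 7 Conclusion and Future Research

With symmetric costs and nonbinding track lengths, a growing number of cars does not make shunting intractable. In a fixed yard, each group costs one cheapest move, and finitely much information about each track determines the remaining cost exactly. When the number of tracks grows, the problem becomes hard but remains approximable within a constant factor.

The main remaining question is the size of the smallest automaton for a ladder yard. The finite test in Appendix B.2 certifies any correct candidate, including one guessed from small solved instances. It would also be useful to know whether $c_{\max}$ can be dropped from the parameter in Corollary 1, and whether the error in Theorem 2 can be reduced to $O(m)$.

## Appendix A: Proofs of Lemmas

**Proof of Lemma 1.** Given a plan, ignore the deleted cars and skip any move that becomes empty. Deleting cars from a word $w$ replaces $\operatorname{red}(w)$ by a subsequence of itself, so the last state remains final. This proves the first claim and gives $V(\operatorname{red}(s))\le V(s)$. Conversely, a plan for $\operatorname{red}(s)$ can be run on $s$ by keeping each group coupled. ∎

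**Proof of Lemma 4.** Move the first group to $j$. Suppose that the groups handled so far are sorted on $j$, and that the next group on $i$ has type $x$. Move the sorted groups whose types precede $x$, if there are any, to $i$. Then move them back to $j$ together with the new group. This inserts each further group in at most two moves. ∎

**Proof of Lemma 5.** Let $d$ be the number of iterations of Step 2 in which $pq$ is absent from track $i$. Each such iteration adds a new link to that track, and no iteration removes one. Hence $d\le\sigma(\sigma-1)$.

These $d$ iterations each handle two groups with one move. All other groups take one move each, so Step 2 uses at most $g(s)-d$ moves. It leaves at most $2d+1$ groups on track $i$, because Lemma 2 does not change that track's reduced word. Step 3 therefore uses at most $4d+1$ moves. The total is at most $g(s)+3d+1$.

To complete the plan, fix a layout and choose one occurrence of each type in it. Order the types by the track of that occurrence, with track $j$ last, and then by position on that track. Using this order in Step 3, Steps 1 and 4 each need at most $m-1$ moves. This gives $X(s)\le\beta$.

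Finally, a move removes at most one group and costs at least $\gamma$, while a final state has at most $M$ groups. Thus $X(s)\ge0$. ∎

**Proof of Lemma 6.** In each initial group, consider the car nearest the dead end. Either a car of another type stands directly behind it, or it is an outbound car at the dead end of a classification track. Neither situation occurs in a final RSP state. What stands directly behind a car changes only when that car is the last car of a moved prefix. Each move has exactly one such car, and cars that start in $S$ never leave $S$. ∎

**Proof of Lemma 7.** Let $F^*$ consist of the track pairs used by an optimal plan. It is connecting, and $c(F^*)\le V(s)$. By Lemma 6, the plan makes at least $\sum_{i\in S}n_i$ moves in each component $S$. Each of these costs at least $\min_{u\in S}\gamma_u$. Summing over the components gives $\Phi(F^*)\le V(s)$.

For the converse, process the components of $F$ that contain cars, one at a time. In a component $S$, choose a spanning tree $T$ and root it at a track $u$ minimizing $\gamma_u$. The component contains a classification track, since it contains cars initially. Assign all its $*$-cars to one such track. Every car of the component now has a target in $S$.

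Gather these cars at $u$, working from the leaves and using each tree edge at most once. Choose $u'$ with $c_{uu'}=\gamma_u$. Sort the gathered cars onto $u'$ by Lemma 4, and return them to $u$ in one move. This costs at most $2\gamma_u\sum_{i\in S}n_i$. It leaves all other cars in place, even if $u'\notin S$.

For the sorting order, use a postorder of $T$ on the targets. The cars for each subtree are then consecutive, with those for its root last. They can therefore be delivered recursively, using each tree edge at most once. Summing over the components gives the stated bound. ∎

## Appendix B: Exact Solution Results

We use three standard facts.

- **(F1)** A finite product of wqos is a wqo, and so is the pullback of a wqo under any map. Hence a finite intersection of wqos on one set is a wqo.
- **(F2)** (Higman, 1952.) Finite lists over a wqo form a wqo under embedding. Here $(a_1,\dots,a_t)$ *embeds* in $(b_1,\dots,b_T)$ if there are indices $j_1<\dots<j_t$ with $a_l\le b_{j_l}$ for all $l$.
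- **(F3)** (Ehrenfeucht et al., 1983.) Let $\preceq$ be a wqo on all strings over a finite alphabet, such that $u\preceq v$ implies $PuQ\preceq PvQ$ for all $P,Q$. Then every upward-closed language is regular.

### B.1 Proof of Proposition 1

For a set $\Gamma$ of links, let $W_\Gamma$ be the set of nonempty reduced words whose links all lie in $\Gamma$. We prove that $\sqsubseteq_r$ is a wqo on $W_\Gamma$ by induction on $r$ and, for fixed $r$, on $|\Gamma|$.

Since $X\ge0$, the relation $\sqsubseteq_{-1}$ only requires equal first letters and equal last letters. It is therefore a wqo. The set $W_\emptyset$ is finite, which gives the other base case.

Now let $r\ge0$ and $\Gamma\ne\emptyset$, and take an infinite sequence in $W_\Gamma$. If a word repeats, we are done. If infinitely many terms omit some link of $\Gamma$, then infinitely many omit the same link, and induction applies. We may thus assume that every term has length greater than $M$ and has link set exactly $\Gamma$.

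**Step 1: Choosing two terms.** We define several wqos on these words.

Write $u\le_{\rm cut}v$ if every factorization $u=u_1u_2$ into nonempty words is matched by a factorization $v=v_1v_2$ with
$$u_1\sqsubseteq_{r-1}v_1\quad\text{and}\quad u_2\sqsubseteq_{r-1}v_2.$$
By induction and (F1), pairs of words form a wqo under this comparison. If the list of factorizations of $u$ embeds in that of $v$, then $u\le_{\rm cut}v$. So $\le_{\rm cut}$ is a wqo by (F2).

Next, fix $e=xy\in\Gamma$. Cutting a word between $x$ and $y$ at every occurrence of $e$ divides it into *$e$-pieces*. Each piece lies in $W_{\Gamma\setminus\{e\}}$. Every piece but the first begins with $y$, and every piece but the last ends with $x$. Label each piece with:

- its set of links;
- whether it is the first piece, and whether it is the last;
- the parities of the positions of its first and last letters in the whole word.

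Compare two labeled pieces by requiring equal labels and the relation $\sqsubseteq_r$. There are finitely many labels, so this is a wqo by induction on $|\Gamma|$. Write $u\le_e v$ if the list of labeled $e$-pieces of $u$ embeds in that of $v$. This is a wqo by (F2).

By (F1), the sequence has a term $u$ and a later term $v$ with
$$u\le_{\rm cut}v\qquad\text{and}\qquad u\le_e v\ \text{ for every }e\in\Gamma.$$
The first relation implies that $u$ and $v$ have the same first letter and the same last letter. We show that $u\sqsubseteq_r v$.

**Step 2: Following an optimal plan.** Suppose that $X(C[u])\le r$. Follow an optimal plan from $C[u]$, keeping track of the marked occurrence of $u$. When an end letter of that occurrence merges with a new neighbor, regard the neighbor as the deleted letter.

Since $|u|>M$, some move must uncouple two letters of the occurrence. Let $a$ be the first such move, and let $C'[u]$ be the state just before it.

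Every earlier move carries either all of $u$ or none of it. The corresponding moves take $C[v]$ to $C'[v]$. They have the same losses, because $u$ and $v$ have the same end letters. If their total loss is $L$, then (2) gives
$$X(C[u])=L+X(C'[u]),\qquad X(C[v])\le L+X(C'[v]).$$
In particular $X(C'[u])\le r$, and it suffices to prove

$$X(C'[v])\le X(C'[u]). \tag{4}$$

Suppose that $a$ goes from track $i$ to track $j$ and cuts $u$ as $u_1u_2$.

**Step 3: The case $\ell(a)\ge1$.** After $a$, the words $u_1$ and $u_2$ lie on different tracks. Denote that state by $D[u_1,u_2]$. Its excess is $X(C'[u])-\ell(a)\le r-1$.

Take the factorization $v=v_1v_2$ supplied by $u\le_{\rm cut}v$. Cutting there gives a move from $C'[v]$ to $D[v_1,v_2]$. Its loss is also $\ell(a)$, since $u_1$ and $v_1$ end with the same letter. Two applications of $\sqsubseteq_{r-1}$ give
$$X(D[v_1,v_2])\le X(D[v_1,u_2])\le X(D[u_1,u_2]).$$
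Adding $\ell(a)$ and using (2) proves (4).

**Step 4: The case $\ell(a)=0$.** Let $e=xy$ be the link that $a$ cuts. The move is merging, so track $j$ begins with $x$, both in $C'[u]$ and in $C'[v]$. Also $c_{ij}=\gamma$, and symmetry gives $c_{ji}=\gamma$. Every merging move between these two tracks therefore has zero loss.

Let $z_0,\dots,z_t$ be the $e$-pieces of $u$, and let $z'_0,\dots,z'_t$ be their images under the embedding $u\le_e v$. The labels force $z'_0$ and $z'_t$ to be the first and last pieces of $v$. Hence
$$v=z'_0\,Z_1\,z'_1\,Z_2\cdots Z_t\,z'_t,$$
where each $Z_l$ is a possibly empty concatenation of unused pieces.

We check that Lemma 3 applies to each nonempty $Z_l$.

- It begins with $y$ and ends with $x$. It is preceded by $x$ and followed by $y$.
- Its length is even. Indeed, $z_{l-1}$ and $z_l$ are adjacent in $u$, and their images have the same position parities.
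- Its links lie in $\Gamma$, and every link of $\Gamma$ remains on track $i$ after any of the words $Z_l$ are deleted. The retained pieces contain all of $\Gamma\setminus\{e\}$, since they have the same link sets as the pieces of $u$. The link $e$ occurs at each junction.

We can therefore delete the words $Z_l$ one after another by moves of zero loss. Each deletion restores track $j$, so the next can be performed. By (2),
$$X(C'[v])\le X(C'[z'_0z'_1\cdots z'_t]).$$

Finally, start from $C'[u]$ and replace $z_l$ by $z'_l$, one piece at a time. The excess starts at most $r$ and $z_l\sqsubseteq_r z'_l$, so no replacement increases it. Thus $X(C'[z'_0\cdots z'_t])\le X(C'[u])$, which proves (4). ∎

### B.2 Proof of Theorem 1

**Existence of the table.** Encode a reduced state as $w_1\#w_2\#\cdots\#w_m$. Call a string over $\Sigma\cup\{\#\}$ *admissible* if it has at most $m-1$ symbols $\#$ and no two adjacent equal letters of $\Sigma$. The symbols $\#$ divide it into possibly empty *segments*.

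Define $u\preceq v$ if one of the following holds.

- Both strings are inadmissible.
- Both are admissible and have the same number of segments, and corresponding segments are either both empty or related by $\sqsubseteq_\beta$.

This is a wqo by Proposition 1 and (F1). It is preserved when the same symbol is added at either end of both strings. Indeed, inadmissible strings stay inadmissible. Related admissible strings have matching end symbols, so both extensions are admissible or neither is. In the admissible case, we use the compatibility of $\sqsubseteq_\beta$ with concatenation.

For $0\le t\le\beta$, let $L_t$ be the set of encodings of reduced states with $X\le t$. Every state has $X\le\beta$, so replacing a track by a $\sqsubseteq_\beta$-larger word never increases $X$. Thus $L_t$ is upward closed, and it is regular by (F3).

Let $H$ be the product of the transition monoids of deterministic automata for $L_0,\dots,L_\beta$, and let $h$ be the associated morphism. Then $h(w_1),\dots,h(w_m)$ determine membership in every $L_t$, and hence determine $X(s)$. This proves (3).

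**Construction of the table.** We show that correctness of a candidate $(H,h,\varphi)$ is decidable. Put $\hat X(s)=\varphi(h(w_1),\dots,h(w_m))$ and consider the equations

$$
\hat X(s)=
\begin{cases}
\gamma(M-g(s)), & s\text{ final},\\[2pt]
\min_a\{\ell(a)+\hat X(a(s))\}, & s\text{ not final}.
\end{cases} \tag{5}
$$

By (1), the true excess satisfies (5).

Conversely, suppose that $\hat X$ satisfies (5). Then $\hat V=\hat X+\gamma(g-M)$ satisfies (1) and is at least $-\gamma M$. Following an optimal plan gives $\hat V(s)\le V(s)$. Following minimizing moves for $\hat V$ lowers it by at least $\gamma$ at each step. This must end at a final state, with total cost $\hat V(s)$. Hence $\hat V=V$, and a candidate is correct exactly when (5) holds at every reduced state.

To test this, define the *profile* of a word $w$ to consist of $h(w)$, the prefix of $w$ of length $\min(|w|,M+1)$, and the set
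$$T(w)=\{(h(P),x,h(Q)):\ w=PxQ,\ x\in\Sigma\}.$$
There are finitely many profiles, and the profile of $uv$ can be computed from those of $u$ and $v$. We can list the profiles of all reduced words. Start with the empty word, and repeatedly prepend a letter different from the current first letter, until no new profile appears.

The profiles of the tracks determine both sides of (5). If some track has more than $M$ letters, the state is not final. Otherwise the profiles give the whole state, including $g(s)$.

For the moves, each is described by tracks $i\ne j$ and a triple $(h(P),x,h(Q))\in T(w_i)$, where $Px$ is the moved prefix. The move is merging exactly when $w_j$ begins with $x$, which determines its loss. Afterward, track $i$ has $h$-value $h(Q)$. Track $j$ has $h$-value $h(P)h(w_j)$ if the move is merging, and $h(P)h(x)h(w_j)$ otherwise.

So (5) can be checked on finitely many tuples of profiles. Enumerate all candidates and stop at the first that passes. The enumeration stops because a correct candidate exists.

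**Running times.** Reducing the input and evaluating (3) takes $O(N)$ time.

To produce a plan, store each reduced track in the leaves of a balanced binary tree. At each node, keep the profile of the corresponding factor and the number of cars it represents. The profiles at the roots identify, in constant time, tracks $i,j$ and a triple in $T(w_i)$ that attain the minimum in (5).

A position realizing this triple is found by descending the tree. Consider a node with children $u,v$ and a required triple $(\mu,x,\nu)\in T(uv)$. Either some $(\mu,x,\nu')\in T(u)$ has $\nu'h(v)=\nu$, or some $(\mu',x,\nu)\in T(v)$ has $h(u)\mu'=\mu$. Continue in that child with that triple.

The move then requires one split, one concatenation, and possibly the merging of two leaves. These take $O(\log N)$ time, including the profile updates. An optimal plan has at most $V(s)/\gamma\le N+O(1)$ moves, so the total time is $O(N\log N)$. ∎

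### B.3 Proof of Corollary 2

Lemma 1 is unchanged. For Lemma 5, run Algorithm 1 at an end where $\gamma$ is attained, reading words and layouts from that end.

In the proof of Proposition 1, only Step 4 needs an additional case. A zero-loss move at the far end that cuts the link $xy$ has a receiving track that *ends* with $y$. Reverse all words and exchange the roles of $x$ and $y$ in Lemma 3. This deletes the same factors $Z_l$ by zero-loss moves at the far end.

In Appendix B.2, add the last letter of a word to its profile. The triple $(h(P),x,h(Q))$ then also describes moving the suffix $xQ$. The rest of the proof is unchanged. ∎

## Appendix C: Approximation Results

### C.1 Proof of Theorem 2

Assume that the yard is nonempty. Let $a$ be the highest occupied track and $b$ the lowest destination that occurs. Run Algorithm 1 with $j=k$ and $i=k-1$.

Gather the cars by moving the contents of each track $a,a-1,\dots,k+1$ to the next lower track. This costs $a-k$. Sort in the order $0,1,\dots,k-1,*$ from the switch end. Deliver the outbound cars along tracks $k-1,\dots,b$, leaving the appropriate block on each. This costs $k-b$.

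Since $\sigma=k+1$ and $a-b\le m-1$, Lemma 5 bounds the total cost by $g(s)+m+3k(k+1)$. Lemma 6 gives $g(s)\le V(s)$.

In the variant, Steps 2 and 3 use at most $2g(s)$ moves, so the cost is at most $2g(s)+a-b$. A move costs the number of gaps between consecutive tracks that it crosses. Track $a$ holds an outbound car, which must reach a track below $k$. A car with destination $b$ starts on a track numbered at least $k$. Every gap between $b$ and $a$ must therefore be crossed, and $V(s)\ge a-b$. The variant costs at most $3V(s)$. ∎

### C.2 Proof of Theorem 3

We use three published results. Write $\delta(S)$ for the set of edges with exactly one end in $S$.

- The Steiner forest problem has a polynomial-time 2-approximation (Agrawal et al., 1995).
- Call a family $\mathcal F$ of nonempty proper vertex sets *uncrossable* if, for all $S,T\in\mathcal F$, either $S\cap T,\,S\cup T\in\mathcal F$ or $S\setminus T,\,T\setminus S\in\mathcal F$. Suppose that the minimal members not crossed by a given edge set can be found in polynomial time. Then one can find, in polynomial time, an edge set crossing every member. Its cost is at most $2\sum_e c_ey_e$ for every $y\ge0$ with $y(\delta(S))\ge1$ for all $S\in\mathcal F$ (Williamson et al., 1995; see also Goemans & Williamson, 1997).
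- The Steiner tree problem in complete graphs with costs in $\{1,2\}$ is MAX SNP-hard (Bern & Plassmann, 1989). It therefore has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$.

**The algorithm.** By Lemma 7, the Steiner forest algorithm gives a connecting set $F_1$ with $c(F_1)\le2V(s)$. Next, solve the linear program

$$
\begin{aligned}
\text{Minimize}\quad & 4\sum_e c_ex_e+2\sum_{i,u\in K}n_i\gamma_u z_{iu}\\
\text{subject to}\quad & \sum_{u\in K}z_{iu}=1, && i\in K,\\
& x(\delta(S))+\sum_{u\in S}z_{iu}\ge1, && i\in S\subseteq K,\\
& x,z\ge0.
\end{aligned}
$$

The cut constraints can be separated by minimum-cut computations, so this takes polynomial time. A feasible solution is obtained by taking $x$ to be the indicator of $F^*$ and assigning each $i$ to a track minimizing $\gamma_u$ in its component. By Lemma 7, the optimal value is at most $6V(s)$.

We round an optimal solution by filtering, as in Lin and Vitter (1992). Put
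$$\theta_i=2\sum_u\gamma_uz_{iu},\qquad R_i=\{u:\gamma_u\le\theta_i\}.$$
Markov's inequality gives $\sum_{u\notin R_i}z_{iu}\le\frac12$, so $R_i$ is nonempty. Let $\mathcal F$ consist of the sets $S$ that contain a *witness* $i$ with $S\cap R_i=\emptyset$. Then $2x(\delta(S))\ge1$ for every $S\in\mathcal F$.

The family $\mathcal F$ is uncrossable. Let $S$ and $T$ have witnesses $i$ and $j$. The sets $R_i$ are nested, so assume that $R_i\subseteq R_j$. Then $R_i$ misses $S\cup T$, and $i$ witnesses $S\cup T$. If either $i$ or $j$ lies in $S\cap T$, it witnesses $S\cap T$. Otherwise, $i$ witnesses $S\setminus T$ and $j$ witnesses $T\setminus S$.

A member of $\mathcal F$ that is not crossed by a given edge set contains the whole component of its witness. The minimal such members are therefore exactly the components that belong to $\mathcal F$, and these are easy to find.

We obtain a set $F_2$ that crosses every member of $\mathcal F$ and satisfies $c(F_2)\le4\sum_ec_ex_e$. The component of each $i$ in $F_2$ must meet $R_i$, so $\gamma_i(F_2)\le\theta_i$. Hence
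$$c(F_2)+\Phi(F_2)\le 4\sum_ec_ex_e+\sum_in_i\theta_i\le6V(s).$$

The set $F=F_1\cup F_2$ is connecting, and $\Phi(F)\le\Phi(F_2)$. Thus $c(F)+\Phi(F)\le8V(s)$, and Lemma 7 gives a plan of cost at most $16V(s)$.

**Hardness.** Take a Steiner tree instance with costs in $\{1,2\}$, and make each vertex a track. One terminal is the only departure track. Each other terminal holds one car bound for it, and all remaining tracks are empty.

The track pairs used by any plan connect the terminals. Conversely, gathering the cars from the leaves of a Steiner tree gives a plan that uses each tree edge at most once. The two optimal values are equal, and any plan yields a Steiner tree of no greater cost. An approximation scheme for the RSP would therefore give one for this Steiner tree problem. ∎
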